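# Optimal test sets for the "Minkowski content"-based estimator of the mean density of random closed sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "Minkowski content"-based estimator of the mean density of an $n$-dimensional random closed set in $\mathbb R^d$ counts the realizations that hit a small ball. We ask whether the ball is the right test set. Let $0<n<d$ and $m=d-n$. We consider germ-grain models whose grains are uniformly regular pieces of $C^2$ manifolds, with $C^2$-bounded intensity and bounded continuous second factorial moment density. If $N$ realizations are all probed with one convex set, the best minimax mean square error is of order $N^{-2/(m+2)}$, and balls attain it. For $m=1$ no compact set has a better rate. For $m\ge2$ a Kakeya-type finite union of balls, whose shape depends on $N$, attains $N^{-4/(m+4)}$. This is the minimax rate even when the realizations are observed completely. For flat grains one fixed shape suffices. It comes from a multiplicity-one form of the digital sundial theorem: for every compact family of $n$-flats there is a compact set which, in every direction, meets almost every flat of the family exactly once and misses almost every other flat.

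**Keywords:** density estimator, random closed set, Minkowski content, prescribed projections, minimax rate

**AMS Classification:** Primary 62G07; Secondary 60D05, 28A75

## 1 Introduction

Let $\Theta_n^1,\dots,\Theta_n^N$ be independent copies of a random closed set of dimension $n$ in $\mathbb R^d$, and put $m=d-n>0$. Villa [16] estimated the mean density at $x$ by the suitably normalized proportion of copies that hit the ball $B_r(x)$. Camerlenghi and Villa [2] found the bias and the optimal bandwidth for grains of positive reach. For $n>0$ the bias is in general of order $r$, and the mean square error is of order $N^{-2/(m+2)}$. Kernel-type estimators [1] achieve $N^{-4/(m+4)}$, but they require integration over the realizations instead of a yes-or-no answer.

The first-order bias in [2] has two sources. One is the caps which the ball adds at the boundary of each grain. The other, present only if $m=1$, is the crossing of different grains. The caps depend on the shape of the test set, which suggests our question: *can another test set remove them, and what is the best rate that one hit-or-miss test can give?*

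To remove the caps of flat grains, a test set must have shadows of the same size as those of the ball, and yet almost no $n$-flat may meet it twice. We prove that such compact sets exist (Theorem 1) and are necessarily very irregular (Proposition 2). We then construct finite unions of balls which remove the caps of curved grains to any prescribed accuracy (Theorem 3). Under the regularity assumptions of Section 2, this gives new optimal bandwidths (Theorem 4) and the optimal rates (Theorem 5). In particular, when $m\ge2$, one bit per realization gives the same minimax rate as the whole realization.

Minkowski contents with other structuring elements have been studied by Kiderlen and Rataj [11] and, for convex elements in every codimension, by Fryš [9]. These works identify the leading term, whereas we are concerned with the next one.

Our constructions belong to the theory of prescribed projections. Davies [7] (in dual form, in the plane) and Falconer [8] showed that measurably prescribed shadows are realized by one set, up to null sets and in almost every direction. Talagrand [14] obtained compact planar sets with prescribed projection lengths. Nonlinear versions are given in [4, 5]. Multiplicities of projections play a role in Mattila's example on integralgeometric measures [12], and injectivity in countably many directions is obtained in [6]. We borrow the Venetian blind strategy from this literature. What Theorem 1 adds, for compact data, is multiplicity exactly one, in every direction and in all dimensions.

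Section 2 fixes notation and assumptions. Section 3 states the general results, Section 4 treats flat grains, and Section 5 discusses limitations. The proofs are collected in Section 6.

## 2 Basics and notation

Throughout, $0<n<d$, $m=d-n$ and $\beta=\min\{m,2\}$. We write $\mathcal H^k$ for Hausdorff measure, $b_k$ for the volume of the unit ball of $\mathbb R^k$, $B_r(x)$ for a closed ball, $\oplus$ for Minkowski addition, and $S_{\oplus t}=S\oplus B_t(0)$.

A *direction* is an $n$-dimensional linear subspace $L$. The orthogonal projections onto $L$ and $L^\perp$ are $P_L$ and $\pi_L$, and $\varrho(L,L')=\|P_L-P_{L'}\|$. A *flat* is a set $z+L$ with $z\in L^\perp$. Flats carry the metric $\varrho(L,L')+|z-z'|$, and $[S]$ is the set of flats meeting $S$. "Almost every flat of direction $L$" refers to $\mathcal H^m$ on $L^\perp$.

As in [2], we consider a germ-grain model
$$\Theta_n=\bigcup_{(x_i,s_i)\in\Psi}x_i+Z(s_i).$$
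The marked point process $\Psi$ has intensity measure $f(y,s)\,dy\,Q(ds)$ and second factorial moment measure $g(y,s,y',t)\,dy\,dy'\,Q_{[2]}(d(s,t))$, where $Q$ and $Q_{[2]}$ are probability measures. The quantity to be estimated is the following version of the mean density [16, Proposition 5]:
$$\lambda(x)=\int\!\!\int_{Z(s)}f(x-y,s)\,\mathcal H^n(dy)\,Q(ds).$$

For compact $K\subset\mathbb R^d$, the set $\Theta_n$ hits $x-rK$ exactly when $x\in\Theta_n\oplus rK$. We define
$$\widehat\lambda_{K,r}(x)=\frac1{Nb_mr^m}\sum_{i=1}^N\mathbf 1_{\{x\in\Theta_n^i\oplus rK\}}.$$
The estimator of [2, 16] corresponds to $K=B_1(0)$.

Let $M$ be an $n$-dimensional $C^2$ submanifold without boundary, not necessarily closed, with tangent spaces $T_p$. For $Z\subset M$ put
$$Z^{+t}=M\cap Z_{\oplus t},\qquad Z^{-t}=\{p\in Z: M\cap B_t(p)\subset Z\},$$
$$\mathrm{Tub}_r(Z)=\{p+v: p\in Z,\ v\perp T_p,\ |v|\le r\}.$$
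Thus $\mathrm{Tub}_r(Z)$ is Weyl's tube [17], which has no caps.

Fix $A\ge1$ and $R\in(0,1]$. We use the following assumptions.

**(G)** Each grain $Z$ is a compact subset of such a manifold $M$, and:

1. For $p\in Z^{+R}$, the manifold $M$ coincides in $B_R(p)$ with the graph $\{p+u+\phi_p(u):u\in T_p\}$ of a $C^2$ map $\phi_p:T_p\to T_p^\perp$ with $\phi_p(0)=0$, $D\phi_p(0)=0$ and $\|D^2\phi_p\|\le1/R$.
2. $\mathcal H^n(Z)\le A$, and $\mathcal H^n(Z^{+t}\setminus Z^{-t})\le At$ for $0<t\le R$.

**(F)** Each $f(\cdot,s)$ is $C^2$, and it and its derivatives of orders one and two are bounded by $A$. Each $g(\cdot,s,\cdot,t)$ is continuous and bounded by $A$.

**(H)** The third factorial moment measure has a bounded density with respect to $dy_1dy_2dy_3\,Q_{[3]}$, for a probability measure $Q_{[3]}$.

Every compact $C^2$ submanifold, with or without boundary, satisfies (G) for suitable $A$ and $R$. So does every flat box. We denote by $\mathcal P$ the class of models satisfying (G) and (F).

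## 3 Optimal test sets: the general case

### 3.1 Removing the caps

**Theorem 1.** *Let $\mathcal E$ be a compact set of flats. There is a compact $K\subset\mathbb R^d$ meeting every flat of $\mathcal E$ such that, for every direction $L$ and almost every flat $E$ of direction $L$,*
$$\#(K\cap E)=\mathbf 1_{\mathcal E}(E).$$
*For $\mathcal E=[B_1(0)]$ there is such a set $K_*$ with $K_*=-K_*$.*

Multiplicity one is also necessary for removing the caps.

**Proposition 2.** *Let $K$ be compact, and suppose that for every flat $n$-dimensional unit disc $Z$,*
$$\mathcal H^d(Z\oplus rK)=b_mr^m\mathcal H^n(Z)+o(r^{m+1})\qquad(r\downarrow0).$$
*Then, for every $L$, we have $\mathcal H^m(\pi_LK)=b_m$, and almost every flat of direction $L$ meets $K$ at most once. Moreover, $K$ has Hausdorff dimension $m$ and non-$\sigma$-finite $\mathcal H^m$ measure.*

The next result says that a single Minkowski sum reproduces Weyl's tube, to any given accuracy, for all regular grains at once.

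**Theorem 3.** *For every $\varepsilon\in(0,1]$ there is a finite union of closed balls $K_\varepsilon\subset B_2(0)$, depending only on $d,n,\varepsilon$, such that*
$$\mathcal H^d\big((Z\oplus rK_\varepsilon)\,\triangle\,\mathrm{Tub}_r(Z)\big)\le c_dA\,\varepsilon r^m$$
*for every $Z$ satisfying (G) and every $0<r\le R/10$. The constant $c_d$ depends only on $d$.*

*Proofs.* See Section 6. □

### 3.2 Bias and optimal bandwidth

Put $F_s(y)=f(x-y,s)$. Let $\mathrm{II}$ be the second fundamental form of $M$, let $H$ be its trace, and let $\Delta^\perp F_s$ be the trace of $D^2F_s$ on the normal space. Define
$$\mathcal B(x)=\frac1{2(m+2)}\int\!\!\int_{Z(s)}\Big(\Delta^\perp F_s-2H\cdot\nabla F_s+(|H|^2-|\mathrm{II}|^2)F_s\Big)\,d\mathcal H^n\,Q(ds),$$
$$\mathcal A_3(x)=\int\!\!\int_{Z(s)}\int_{Z(t)}g(x-y,s,x-y',t)\,\mathcal H^n(dy')\,\mathcal H^n(dy)\,Q_{[2]}(d(s,t)).$$
For $m=1$, $\mathcal A_3$ is the crossing term of [2, Theorem 4].

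**Theorem 4.** *Assume (G) and (F), and also (H) if $m\le2$. Let $\widehat\lambda=\widehat\lambda_{K_\varepsilon,r}(x)$ with $\varepsilon=r^3$. As $r\downarrow0$,*
$$\mathrm{Bias}(\widehat\lambda)=\mathcal D(x)r^\beta+o(r^\beta),\qquad \mathrm{Var}(\widehat\lambda)=\frac{\lambda(x)+o(1)}{Nb_mr^m},$$
*where*
$$\mathcal D=\begin{cases}-\mathcal A_3&\text{if }m=1,\\ \mathcal B-\frac\pi2\mathcal A_3&\text{if }m=2,\\ \mathcal B&\text{if }m\ge3.\end{cases}$$

*Proof.* See Section 6. □

If $\lambda(x)\mathcal D(x)\ne0$, the asymptotic mean square error is therefore minimized by
$$r_N^{o,\mathrm{AMSE}}(x)=\Big(\frac{m\,\lambda(x)}{2\beta Nb_m\mathcal D(x)^2}\Big)^{1/(m+2\beta)}.$$
These three cases have the same form as those found in [2, Section 4.2] for point processes in $\mathbb R^m$.

### 3.3 Optimal rates

Fix $x$, and for compact $K$ let
$$\mathcal R_N(K)=\inf_T\sup_{\mathcal P}\mathbb E\big(T-\lambda(x)\big)^2,$$
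where $T$ ranges over all functions of the $N$ indicators $\mathbf 1_{\{x\in\Theta_n^i\oplus K\}}$. The size and position of $K$ are arbitrary. Let $\mathcal R_N^{\rm full}$ be the same quantity when $T$ may depend on the whole sample. The symbol $\asymp$ denotes equality up to positive factors depending only on $d,A,R$.

**Theorem 5.** *There is $A_0=A_0(d)$ such that, for $A\ge A_0$:*

a) $\displaystyle\inf_{K\text{ convex}}\mathcal R_N(K)\asymp N^{-2/(m+2)}$, *and balls attain this rate.*

b) *If $m=1$, then* $\displaystyle\inf_{K\text{ compact}}\mathcal R_N(K)\asymp N^{-2/3}$.

c) *If $m\ge2$, then* $\displaystyle\inf_{K\text{ compact}}\mathcal R_N(K)\asymp\mathcal R_N^{\rm full}\asymp N^{-4/(m+4)}$, *and the estimator of Theorem 4 attains this rate.*

*Proof.* See Section 6. □

So, over $\mathcal P$, the ball is rate-optimal exactly in codimension one. For fibres in $\mathbb R^3$, changing the test set improves the rate from $N^{-1/2}$ to $N^{-2/3}$.

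## 4 Optimal test sets: flat grains

When each grain lies in a flat, the shape need not change with $N$, and the Steiner formula reduces to one term.

**Corollary 6.** *Let $K_*$ be as in Theorem 1.*

a) *For every compact subset $Z$ of a flat and every $r>0$,*
$$\mathcal H^d(Z\oplus rK_*)=b_mr^m\mathcal H^n(Z).$$

b) *On the models of $\mathcal P$ with flat grains, $\widehat\lambda_{K_*,r}(x)$ with $r=N^{-1/(m+2\beta)}$ has mean square error $O(N^{-2\beta/(m+2\beta)})$, uniformly.*

c) *For a stationary Boolean model in $\mathcal P$ with flat grains,*
$$\mathbb P(x\notin\Theta_n\oplus rK_*)=e^{-b_mr^m\lambda}\qquad\text{for every }r>0.$$

*Proof.* See Section 6. □

The lower bounds of Theorem 5 use only flat grains, so the rate in b) is optimal among compact test sets. In the setting of c), a single fixed test gives a $\sqrt N$-consistent estimator of $\lambda$, with no knowledge of the sizes, shapes or orientations of the grains.

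## 5 Concluding remarks

These results determine what a hit-or-miss test can achieve, but they do not provide a practical replacement for the ball. The sets $K_\varepsilon$ have extremely fine structure, and we have not estimated the resolution they require.

Assumption (G) is a manifold condition with uniform constants, and it does not cover all the sets of positive reach allowed in [2]. For curved grains our shape depends on $N$. We do not know whether one fixed shape can attain the rate of Theorem 5 c).

## 6 Proofs of the main results

For a Borel set $\mathcal F$ of flats, put
$$\|\mathcal F\|=\sup_L\mathcal H^m\{z\in L^\perp:z+L\in\mathcal F\}.$$
If $\mathcal F$ is compact, the function under the supremum is upper semicontinuous in $L$. Since the set of directions is compact, Dini's argument gives
$$\mathcal F_k\downarrow\mathcal F,\quad\mathcal F_k\text{ compact}\quad\Longrightarrow\quad\|\mathcal F_k\|\downarrow\|\mathcal F\|.\tag{1}$$
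In particular, a strict bound on the shadows of a compact set, over a compact set of directions, survives a small enlargement of the set.

### Three lemmas on blinds

The first lemma is a variant of the binary description of Perron trees (compare [10]).

**Lemma 7.** *For $0<\eta\le1$ there is a compact $W_\eta\subset[0,3]\times[0,1]$ such that the set $\{s-\gamma t:(s,t)\in W_\eta\}$ contains $[0,1]$ if $\gamma\le1$, and has length at most $2\eta$ if $\gamma\ge2$.*

*Proof.* Put $\gamma_k=2+(k-1)\eta$ and
$$W_\eta=\Big\{\sum_{k\ge1}a_k2^{-k}(\gamma_k,1):a_k\in\{0,1\}\Big\}.$$
The set in question consists of the subsums of $u_k=2^{-k}(\gamma_k-\gamma)$.

If $\gamma\le1$, then $0<u_k\le\sum_{j>k}u_j$. The greedy algorithm then represents every number in $[0,\sum u_k]$, and $\sum u_k\ge1$.

If $\gamma\ge2$, choose $k$ with $\gamma_k\le\gamma<\gamma_{k+1}$. Fixing the first $k-1$ digits covers the subsums by $2^{k-1}$ intervals of length
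$$\sum_{j\ge k}|u_j|\le2^{-k}\eta\Big(1+\sum_{i\ge1}i2^{-i}\Big)=3\eta2^{-k}.\qquad\square$$

Call a pair $(U,V)$ of compact sets of directions *separable with constant $C\ge1$* if, for every $\kappa>0$, there is a compact $S\subset B_C(0)$ such that:

- $S$ meets every flat of $[B_1(0)]$ with direction in $U$;
- $\sup_{L\in V}\mathcal H^m(\pi_LS)<\kappa$.

**Lemma 8.** *If $V$ is compact and $L_0\notin V$, then $(U,V)$ is separable for some compact neighbourhood $U$ of $L_0$.*

*Proof.* *Step 1: if $(U,V_1)$ and $(U,V_2)$ are separable, with constants $C_1$ and $C_2$, then so is $(U,V_1\cup V_2)$.*

Given $\kappa$, take $S$ for $V_1$. By (1), choose $t\in(0,1)$ such that the shadows of $S_{\oplus t}$ over $V_1$ still have supremum less than $\kappa$. Cover $S$ by balls $B_\rho(y_1),\dots,B_\rho(y_J)$ with $y_i\in S$ and $\rho=t/C_2$. Take $S'$ for $V_2$ with the bound $\kappa/(J\rho^m)$. The set $\bigcup_i(y_i+\rho S')$ lies in $S_{\oplus t}\subset B_{C_1+1}(0)$ and has both required properties.

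*Step 2: any $L_1\ne L_0$ and $L_0$ have compact neighbourhoods $V_1$ and $U$ with $(U,V_1)$ separable.*

Using a common complement of $L_0$ and $L_1$, choose linear coordinates $(\xi,\zeta)\in\mathbb R^m\times\mathbb R^n$ in which $L_0=\{\xi=0\}$ and $L_1=\{\xi=\Gamma^1\zeta\}$. After reordering and rescaling coordinates, $\Gamma^1_{11}=3$. Let $U$ and $V_1$ consist of the directions $\{\xi=\Gamma\zeta\}$ with $\max|\Gamma_{ij}|\le1$ and $\max|\Gamma_{ij}-\Gamma^1_{ij}|\le1$, respectively.

There is a constant $a>0$ such that every flat of $[B_1(0)]$ with direction in $U$ has the form $\{\xi=c+\Gamma\zeta\}$ with $\max|c_i|\le a$. Put
$$S=\{(\xi,\zeta):(\xi_1+a,\zeta_1)\in2aW_\eta,\ \ |\xi_i|\le3a\ (i\ge2),\ \ \zeta_j=0\ (j\ge2)\}.$$
This set is bounded independently of $\eta$. For a flat as above, Lemma 7 gives $(s,t)\in2aW_\eta$ with $s-\Gamma_{11}t=c_1+a$. The point of the flat with $\zeta=(t,0,\dots,0)$ then belongs to $S$.

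For a direction $L$ in $V_1$ we have $\Gamma_{11}\ge2$. On $S$, the first coordinate of $\xi-\Gamma\zeta$ therefore ranges over a set of length at most $4a\eta$, and the other coordinates are bounded. Now $\pi_L$ is the composition of $(\xi,\zeta)\mapsto\xi-\Gamma\zeta$ with a linear map of bounded norm. Hence $\mathcal H^m(\pi_LS)=O(\eta)$ uniformly on $V_1$.

*Step 3.* Cover $V$ by finitely many neighbourhoods from Step 2, intersect the corresponding sets $U$, and apply Step 1. □

**Lemma 9.** *Let $\mathcal E$ be a compact set of flats, each meeting the open set $O$. Let $\mathcal U\supset\mathcal E$ be open, and let $\kappa>0$. Then there is an open set $O'$, with compact closure contained in $O$, such that $\mathcal E\subset[O']$ and $\|[\overline{O'}]\setminus\mathcal U\|<\kappa$.*

*Proof.* Let $E\in\mathcal E$ have direction $L_0$, and choose $y\in E\cap O$. Choose $\delta>0$ so that $B_\delta(y)\subset O$, and so that $\mathcal U$ contains every flat of $[B_\delta(y)]$ whose direction is within $\delta$ of $L_0$. Lemma 8, with $V=\{\varrho(\cdot,L_0)\ge\delta\}$, gives $U$ and $C$. The flats of $[B_{\delta/C}(y)]$ with direction in $U$ form a neighbourhood of $E$.

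Finitely many of these neighbourhoods, say $J$, cover $\mathcal E$. For each of them, separability and scaling give a compact subset of $B_\delta(y)$ that meets all its flats and has shadows less than $\kappa/(2J)$ over $V$. The union $S\subset O$ of these sets satisfies $\mathcal E\subset[S]$ and $\|[S]\setminus\mathcal U\|<\kappa$. By (1), we may take $O'=\operatorname{int}S_{\oplus t}$ for small $t$. □

### Proof of Theorem 1

We construct bounded open sets $O_k$ with $\mathcal E\subset[O_k]$ and $\overline{O_{k+1}}\subset O_k$, starting from a large ball $O_1$.

Given $O_k$, compactness provides open balls $D_1,\dots,D_J\subset O_k$ of diameter at most $1/k$, and closed balls $D_i'\subset D_i$, such that $\mathcal E\subset\bigcup_i[\operatorname{int}D_i']$. The compact sets
$$\mathcal E_i=(\mathcal E\cap[D_i'])\setminus\bigcup_{j<i}[\operatorname{int}D_j']$$
cover $\mathcal E$. If $j<i$, every flat in $\mathcal E_i\cap\mathcal E_j$ is tangent to $D_j'$, so $\|\mathcal E_i\cap\mathcal E_j\|=0$.

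Put $\kappa=2^{-k}J^{-2}$. By (1), there are open neighbourhoods $\mathcal U_i$ of $\mathcal E_i$, lying within distance $1/k$ of $\mathcal E$, with $\|\mathcal U_i\cap\mathcal U_j\|<\kappa$ for $i\ne j$. Apply Lemma 9 to $\mathcal E_i$, $D_i$ and $\mathcal U_i$ to obtain $O_i'$. Set
$$O_{k+1}=\bigcup_iO_i',\qquad\mathcal N_k=\bigcup_i\big([\overline{O_i'}]\setminus\mathcal U_i\big)\cup\bigcup_{i\ne j}(\mathcal U_i\cap\mathcal U_j).$$
Then $\|\mathcal N_k\|\le2^{-k}$. A flat outside $\mathcal N_k$ meets at most one $\overline{O_i'}$. So if it meets $\overline{O_{k+1}}$, it does so in a set of diameter at most $1/k$, and it lies within $1/k$ of $\mathcal E$.

Let $K=\bigcap_k\overline{O_k}$. By compactness, $\mathcal E\subset[K]$. Fix $L$. By the Borel–Cantelli lemma, almost every flat of direction $L$ lies outside $\mathcal N_k$ for all large $k$. If such a flat meets $K$, it meets it in a single point and belongs to $\mathcal E$.

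For the last assertion, consider the odd polynomial $\chi(z)=\sum_{i=1}^dz_i|z|^{2i}$. It does not vanish identically on any line through the origin, so its zero set is null in every $L^\perp$. Let $K^+$ be the set just constructed for the compact family
$$\{z+L:\ z\in L^\perp,\ |z|\le1,\ \chi(z)\ge0\}.$$
Then $K_*=K^+\cup(-K^+)$ has the required properties. □

### Proof of Proposition 2

Let $Z$ be the unit disc of $L$ and put $K_z=K\cap(z+L)$. By Fubini's theorem,
$$r^{-m}\mathcal H^d(Z\oplus rK)=\int_{\pi_LK}\mathcal H^n(Z\oplus rK_z)\,\mathcal H^m(dz).$$
For small $r$, the integrand lies between $b_n+cr\operatorname{diam}K_z$ and $b_n+Cr$, with positive constants $c$ and $C$. Hence $\mathcal H^m(\pi_LK)=b_m$, and then $\operatorname{diam}K_z=0$ for almost every $z\in\pi_LK$.

The shadows give $\dim K\ge m$. If $\dim K>m$, the slicing theorem [13, Theorem 10.10] gives, for almost every $L$, a set of positive measure of $z$ with $\dim K_z>0$. This is impossible, so $\dim K=m$.

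Suppose that $K$ has $\sigma$-finite $\mathcal H^m$ measure. By the Besicovitch–Federer theorem [13, Theorem 18.1], its purely unrectifiable part has null shadows in almost every direction. So its rectifiable part $K'$ has shadows of measure $b_m$ in almost every direction. After discarding a null set, each $p\in K'$ is a density point of $K'$ in a $C^1$ $m$-manifold, with tangent space $\Pi_p$.

Suppose that $p,q\in K'$ and $q-p\notin\Pi_p\cup\Pi_q$. There is a direction $L\ni q-p$ complementary to both $\Pi_p$ and $\Pi_q$. Then $\pi_L$ maps disjoint neighbourhoods of $p$ and $q$ in $K'$ onto sets that both have density one at $\pi_Lp$. This contradicts multiplicity one. (Compare the appendix of [3] for curves.)

Thus $q\in p+\Pi_p$ or $p\in q+\Pi_q$. These two relations are equivalent for almost all pairs, because $\Pi_q=\Pi_p$ for almost every $q\in K'\cap(p+\Pi_p)$. By Fubini's theorem, $K'$ lies in one affine $m$-plane, up to a null set. The measures of its shadows are then proportional to the Jacobian of $\pi_L$ on that plane, and cannot equal $b_m$ for almost every $L$. □

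### Proof of Theorem 3

We first record the tube formula. Let $p\in Z^{+R}$, $v\perp T_p$ and $q\in M\cap B_R(p)$. By (G),
$$|p+v-q|^2\ge|v|^2+(1-|v|/R)|q-p|^2.$$
Hence $(p,v)\mapsto p+v$ is injective for $|v|\le R/2$. For Borel $Z'\subset Z^{+R}$ and $r\le R/2$, a change of variables gives
$$\int_{\mathrm{Tub}_r(Z')}F\,dy=\int_{Z'}\int_{T_p^\perp\cap B_r(0)}F(p+v)\det(I-\mathrm{II}_v)\,dv\,\mathcal H^n(dp),\tag{2}$$
where $\mathrm{II}_v=v\cdot\mathrm{II}$ and $\|\mathrm{II}_v\|\le|v|/R$.

We shall construct $K_\varepsilon$ so that
$$\mathrm{Tub}_r(Z^{-\varepsilon r})\subset Z\oplus rK_\varepsilon\subset\mathrm{Tub}_{(1+\varepsilon)r}(Z^{+\varepsilon r})\cup X,\qquad\mathcal H^d(X)\le\varepsilon r^m\mathcal H^n(Z^{+r}).\tag{3}$$
The theorem follows from (2), (3) and part 2 of (G).

The proof of (3) uses only part 1 of (G), so we may rescale to $r=1$ and $R\ge10$. If $q=p+u+\phi_p(u)$ and $|u|\le1$, then $|\phi_p(u)|\le|u|^2$ and $\varrho(T_q,T_p)\le|u|$.

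*Construction.* Put $\tau=\varepsilon/10$. By Lemma 8 and rotation invariance, there are $\delta\in(0,\tau/3]$ and $C$ such that, for every $L_0$, the pair
$$\{\varrho(\cdot,L_0)\le3\delta\},\qquad\{\varrho(\cdot,L_0)\ge\tau\}$$
is separable with constant $C$. Let $L_1,\dots,L_J$ be a $\delta$-net of directions. Let $\kappa>0$; it will be fixed below in terms of $d,\varepsilon,J,C$ only.

Take the corresponding sets $S_j\subset B_C(0)$. By (1), choose $\eta\in(0,1/3]$ so that
$$\mathcal H^m\big(\pi_L((S_j)_{\oplus3\eta})\big)<\kappa\qquad\text{whenever }\varrho(L,L_j)\ge\tau.\tag{4}$$
Let $S_j'$ be a finite union of closed balls with $(S_j)_{\oplus\eta}\subset S_j'\subset(S_j)_{\oplus2\eta}$. Choose $\rho>0$ with $(C+1)\rho\le\tau$ and $(C+1)^2\rho\le\eta$. Let $\Sigma_j$ be a $\rho$-net of the disc $L_j^\perp\cap B_{1+\tau}(0)$ with at most $c_d\rho^{-m}$ points. Define
$$K_\varepsilon=\bigcup_{j=1}^J\Sigma_j\oplus\rho S_j'.$$

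*First inclusion.* Let $z=p+v$ with $p\in Z^{-\varepsilon}$, $v\perp T_p$ and $|v|\le1$. Choose $j$ with $\varrho(T_p,L_j)\le\delta$. The map
$$u\mapsto(P_{L_j}|_{T_p})^{-1}P_{L_j}\big(v-\phi_p(u)\big)$$
sends the disc $T_p\cap B_{2\delta}(0)$ into itself, because $\delta(1+4\delta^2)/(1-\delta)\le2\delta$. By Brouwer's theorem it has a fixed point $u$. The point $q=p+u+\phi_p(u)\in M$ satisfies
$$|q-p|\le\tau,\qquad z-q\in L_j^\perp\cap B_{1+\tau}(0),\qquad\varrho(T_q,L_j)\le3\delta.$$

Choose $y\in\Sigma_j$ with $|z-q-y|\le\rho$. The flat $\rho^{-1}(z-q-y)+T_q$ meets $B_1(0)$, and hence meets $S_j$. So $z-q-y-u'\in\rho S_j$ for some $u'\in T_q$ with $|u'|\le(C+1)\rho$.

Put $q'=q+u'+\phi_q(u')\in M$. Since $|\phi_q(u')|\le\eta\rho$, we have $z-q'\in y+\rho S_j'\subset K_\varepsilon$. Since $|q'-p|\le3\tau\le\varepsilon$, we have $q'\in Z$. Thus $z\in Z\oplus K_\varepsilon$.

*Second inclusion.* Let $z=p+y+\rho s$ with $p\in Z$, $y\in\Sigma_j$ and $s\in S_j'$.

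Suppose first that $\varrho(T_p,L_j)<\tau$. Then $w=z-p$ satisfies $|w|\le1+2\tau$ and $|P_{T_p}w|\le3\tau$. Let $q$ be a point of the compact set $M\cap B_R(p)$ nearest to $z$. Then $|z-q|\le|w|$ and $|q-p|\le2|w|<R$, so $z-q\perp T_q$. Moreover,
$$|q-p|^2\le2w\cdot(q-p)\le6\tau|q-p|+\tfrac15|q-p|^2.$$
Hence $|q-p|\le\varepsilon$, and $z\in\mathrm{Tub}_{1+\varepsilon}(Z^{+\varepsilon})$.

Otherwise $p$ belongs to $Z_j=\{p\in Z:\varrho(T_p,L_j)\ge\tau\}$. Let $\{p_l\}$ be a maximal subset of $Z_j$ with mutual distances greater than $\rho$. The sets $M\cap B_{\rho/2}(p_l)$ are disjoint, and each has measure at least $b_n(\rho/4)^n$. So there are at most $c_d\rho^{-n}\mathcal H^n(Z^{+1})$ points $p_l$.

Choose $l$ with $|p-p_l|\le\rho$. Since $\rho^2\le\eta\rho$,
$$z\in p_l+y+\rho\,\Omega_{jl},\qquad\Omega_{jl}=(T_{p_l}\cap B_1(0))\oplus(S_j)_{\oplus3\eta}\subset B_{C+2}(0).$$
By (4) and Fubini's theorem, $\mathcal H^d(\Omega_{jl})\le b_n(C+2)^n\kappa$. Let $X$ be the union of the sets $p_l+y+\rho\,\Omega_{jl}$ over all $j$, $y$ and $l$. The powers of $\rho$ cancel, since $m+n=d$, and we obtain
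$$\mathcal H^d(X)\le c_d\,J(C+2)^n\kappa\,\mathcal H^n(Z^{+1}).$$
Taking $\kappa$ small enough proves (3). □

### Proof of Theorem 4

Let $Y$ be the number of indices $i$ with $x\in x_i+Z(s_i)\oplus rK_\varepsilon$, and put $P_r=\mathbb P(Y\ge1)$. The estimator has mean $P_r/(b_mr^m)$ and variance $P_r(1-P_r)/(Nb_m^2r^{2m})$. The Bonferroni inequalities give
$$0\le P_r-\mathbb EY+\tfrac12\mathbb E[Y(Y-1)]\le\min\big\{\tfrac12\mathbb E[Y(Y-1)],\ \tfrac16\mathbb E[Y(Y-1)(Y-2)]\big\}.\tag{5}$$

By Campbell's formula and Theorem 3 with $\varepsilon=r^3$,
$$\mathbb EY=\int\!\!\int_{\mathrm{Tub}_r(Z(s))}F_s\,dy\,Q(ds)+O(r^{m+3}).$$
We apply (2) and expand $F_s(p+v)\det(I-\mathrm{II}_v)$ in $v$. The linear term integrates to zero, and the quadratic term is
$$\tfrac12\Big(D^2F_s(v,v)-2(H\cdot v)(\nabla F_s\cdot v)+\big((H\cdot v)^2-|\mathrm{II}_v|^2\big)F_s\Big).$$
The remainder is $o(|v|^2)$ pointwise and $O(|v|^2)$ uniformly. The integral of $v_iv_j$ over the $m$-dimensional disc of radius $r$ is $\delta_{ij}b_mr^{m+2}/(m+2)$. Dominated convergence therefore gives
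$$\mathbb EY=b_mr^m\big(\lambda(x)+\mathcal B(x)r^2+o(r^2)\big).$$

In the same way, Theorem 3, formula (2) and the continuity of $g$ give
$$\mathbb E[Y(Y-1)]=b_m^2r^{2m}\big(\mathcal A_3(x)+o(1)\big).$$
Under (H), the third factorial moment of $Y$ is $O(r^{3m})$. Substituting in (5), and using $b_1=2$ and $b_2=\pi$, proves the theorem. □

Without (H), the same argument gives $\mathbb EY=b_mr^m(\lambda(x)+O(r^2))$ and $\mathbb E[Y(Y-1)]=O(r^{2m})$, uniformly over $\mathcal P$. Hence, for $r\le R/10$,
$$\sup_{\mathcal P}\mathbb E\big(\widehat\lambda-\lambda(x)\big)^2\le C\Big(r^{2\beta}+\frac1{Nr^m}\Big).\tag{6}$$

### Proof of Theorem 5

*Upper bounds.* For b) and c), take $r=\frac R{10}N^{-1/(m+2\beta)}$ in (6).

For the ball, taking nearest points gives $\mathrm{Tub}_r(Z)\subset Z_{\oplus r}\subset\mathrm{Tub}_r(Z^{+2r})$. By (2), (G) and (5), the bias is $O(r)$ and the variance is $O(1/(Nr^m))$, uniformly over $\mathcal P$. Take $r=\frac R{10}N^{-1/(m+2)}$.

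*Lower bounds.* We use Le Cam's two-point bound [15, Chapter 2]. If two models have mean densities differing by $\theta$ at $x$, and the laws of the observations have Hellinger affinity $\alpha$, then every estimator has risk at least $\theta^2\alpha^2/8$ under one of them. All the models below have a deterministic flat box as grain, and belong to $\mathcal P$ if $A_0$ is large enough.

Fix $K$ and a flat unit cube $Z$, and put $w=\mathcal H^d(Z\oplus K)$. Compare the stationary Boolean models with grain $Z$ and intensities $1$ and $1+\theta$, where $\theta=\min\{1,(Nw)^{-1/2}\}$. The indicators are functions of independent Poisson variables with mean $w$ or $(1+\theta)w$. Hence
$$\alpha\ge\exp\big(-\tfrac12Nw(\sqrt{1+\theta}-1)^2\big)\ge e^{-1/8},$$
and so
$$\mathcal R_N(K)\ge c\min\{1,1/(Nw)\}.\tag{7}$$
If $w=0$, this is a constant lower bound. We may therefore assume below that $w>0$.

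a) Let $K$ be convex, with diameter $D$. Choose orthonormal vectors $e_1,\dots,e_n$ with $e_1$ parallel to a diameter, and put
$$Z_a=[0,a]e_1\oplus[0,1]e_2\oplus\dots\oplus[0,1]e_n,\qquad K'=K\oplus Z_0.$$
Let $V$ be the volume of $K'$ and $\sigma$ the measure of its projection along $e_1$. Then
$$w_a:=\mathcal H^d(Z_a\oplus K)=V+a\sigma.$$
The chord length of $K'$ in direction $e_1$ is concave on the projection and has maximum at least $D$. Hence $V\ge D\sigma/d$.

The Boolean model with grain $Z_1$ and intensity $1$, and the one with grain $Z_2$ and intensity $w_1/w_2$, have the same hitting probability. Their mean densities differ by
$$\frac{2w_1}{w_2}-1=\frac V{V+2\sigma}\ge\frac D{D+2d}.$$
Thus $\mathcal R_N(K)\ge c\min\{1,D^2\}$. If $D\le1$, we also have $w_1\le c_dD^m$. Combining these bounds with (7) for $Z=Z_1$ gives $\mathcal R_N(K)\ge cN^{-2/(m+2)}$.

b) Let the germs form a mixed Poisson process whose intensity is $1$ or $3$ with equal probability, and let the grain be $Z$. Then $f=2$, $g=5$ and $\lambda=2$, and the probability of a miss is $e^{-2w}\cosh w$. The Boolean model with intensity $2-w^{-1}\log\cosh w\in[1,2]$ has the same probability of a miss. Hence
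$$\mathcal R_N(K)\ge\tfrac18(w^{-1}\log\cosh w)^2\ge c\min\{1,w^2\}.$$
Together with (7), this gives $\mathcal R_N(K)\ge cN^{-2/3}$.

c) Since $\mathcal R_N(K)\ge\mathcal R_N^{\rm full}$, it is enough to bound $\mathcal R_N^{\rm full}$. Take $x=0$ and $Z=[0,1]^n\times\{0\}\subset\mathbb R^n\times\mathbb R^m$. Fix a smooth compactly supported function $\psi$ with $0\le\psi\le1$ and $\psi=1$ on $-Z$. Compare the Boolean models with grain $Z$ and intensities
$$f_0=1,\qquad f_1(\zeta,\xi)=1+t^2\psi(\zeta,\xi/t),\qquad t=N^{-1/(m+4)}.$$
The derivatives of $f_1$ up to order two are bounded independently of $N$, and the two mean densities at $0$ differ by $t^2$. Even if all the germs are observed, the affinity is
$$\exp\Big(-\frac N2\int(\sqrt{f_1}-1)^2\Big)\ge\exp(-CNt^{m+4})=e^{-C}.$$
Therefore $\mathcal R_N^{\rm full}\ge ct^4=cN^{-4/(m+4)}$. □

### Proof of Corollary 6

Let $Z$ lie in a flat of direction $L$. For almost every $z\in L^\perp\cap B_1(0)$, let $k_L(z)$ be the unique point of $K_*\cap(z+L)$. The function $k_L$ is measurable and odd, and it is bounded uniformly in $L$. Slicing by flats of direction $L$ gives
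$$\int_{Z\oplus rK_*}F\,dy=r^m\int_{L^\perp\cap B_1(0)}\int_ZF\big(p+rk_L(z)\big)\,\mathcal H^n(dp)\,\mathcal H^m(dz).$$

Taking $F=1$ proves a). For $F=F_s$, the linear Taylor term cancels because $k_L$ is odd. So, with $K_*$ in place of $K_\varepsilon$, we have $\mathbb EY=b_mr^m(\lambda(x)+O(r^2))$, and a) gives $\mathbb E[Y(Y-1)]=O(r^{2m})$. The bound (6) follows for all $r\le1$, which proves b). Under the assumptions of c), $Y$ is a Poisson variable, and by a) its mean is $b_mr^m\lambda$. □
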